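\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{Restricted Isometry and Non-Negative Least Squares for Random Multi-Coset Sampling Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-coset sampler with $q$ channels measures the Fourier transform of a power spectrum at the $q(q-1)$ differences of its time offsets.
For uniformly random offsets these differences are strongly dependent, and guarantees that hold for all sparse spectra at once have been limited to sparsity of order $q$.
We show that the measurement matrix is a restricted isometry on all spectra that occupy $s$ of the $L$ subbands, arranged in at most $J$ bands, as soon as
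$q\geq C\max\{s^{1/2},(Js)^{1/3}\}\log^3L$.
Under the same condition non-negative least squares, which is told neither $s$ nor $J$, recovers every such spectrum exactly and stably.
For $J\leq\sqrt{s}$ the number of channels is optimal up to the logarithmic factor.
For arbitrary supports it is $s^{2/3}\log^3L$, a bound that also holds for the random antenna arrays whose restricted isometry property was left open by H\"ugel, Rauhut and Strohmer.
The exponent $2/3$ falls short of the expected $1/2$. We show that it is sharp when half of the pattern is known only through its coherence.
\end{abstract}

\section{Introduction}
Multi-coset (MC) sampling acquires a band-limited signal with $q$ slow channels.
Channel $a$ keeps one Nyquist sample in every $L$, starting at an offset $c_a\in\Z_L$.
Lexa, Davies and Thompson~\cite{LDT} showed that, for a wide-sense stationary input, the cross-correlations of the channels are linear measurements of the vector $v$ of powers in $L$ equal subbands.
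Each difference $c_a-c_b$ yields one Fourier coefficient of $v$.
They recovered sparse $v$ by non-negative least squares (NNLS) for ruler patterns, and suggested random offsets as a general alternative.
Since $q$ offsets have about $q^2$ differences, a spectrum with $s$ active subbands should need only about $\sqrt s$ channels.

The case for random patterns in~\cite{LDT} rests on the theory of randomly subsampled Fourier matrices, and that theory requires independent rows.
Here $q^2$ rows are generated by only $q$ random numbers.
When $s\gg q$ there are far more supports than patterns, so a union bound over supports is unavailable.
The gap matters because the offsets are fixed in hardware, and one draw has to serve every spectrum that the device later meets.

In this paper, we prove guarantees of this uniform kind far beyond $s\approx q$.
They depend on two parameters of the spectrum: the number $s$ of occupied subbands, and the number $J$ of contiguous bands that these subbands form.

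\subsection{Related work}
With independent rows, $s$ times a power of $\log L$ Fourier samples give the restricted isometry property (RIP) of order $s$~\cite{RV,Bou,HR,BIK}.
With rows indexed by pairs of random sensors, H\"ugel, Rauhut and Strohmer~\cite{HRS} proved that $q^2\geq Cs\log^2L$ suffices to recover one \emph{fixed} sparse vector with high probability.
They left the RIP as an open problem.
The uniform guarantees for such arrays that we know of use coherence and need $q\gtrsim s$; see Rossi, Haimovich and Eldar~\cite{RHE}.
Keeping $q/2$ disjoint pairs, which are independent, has the same limitation.

Other results change the model.
Fengler et al.~\cite{FHJC} obtain the RIP and uniform NNLS recovery at $q^2\approx s$ for samplers with independent random columns, which MC samplers do not have.
Lawrence et al.~\cite{LLMM} use randomly dilated rulers and treat one fixed covariance.
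Sparse rulers recover all sparse spectra from exact correlations~\cite{LDT}, but through consecutive lags, which is ill-conditioned for closely spaced subbands.
Patterns that need no sparsity are difference bases of $\Z_L$~\cite{RLL}; their minimal size is $(1+o(1))\sqrt L$~\cite{LLL}.
Restricted isometries for multiband signals under sub-Gaussian measurements appear in~\cite{DW}.

We borrow several tools.
Approximating level sets by Maurey's empirical method is due to Bourgain~\cite{Bou} and Haviv and Regev~\cite{HR}.
The median device is standard~\cite{AMS}.
The block inequality~\eqref{eq:block} is the usual consequence of block RIP~\cite{EM}.
The use of non-negativity in place of an $\ell_1$ penalty goes back at least to~\cite{BEZ}; see also~\cite{KJ}.

\subsection{Main contribution}
The main result is that one uniformly random pattern with about $\max\{s^{1/2},(Js)^{1/3}\}$ channels is a restricted isometry on all spectra with parameters $(J,s)$, and that NNLS recovers all of them (Theorems~\ref{thm:rip} and~\ref{thm:nnls}).
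Up to logarithms, this establishes the square-root law anticipated in~\cite{LDT} for every spectrum with at most $\sqrt s$ bands.
For arbitrary supports it raises the uniformly recoverable sparsity from $q$ to $q^{3/2}$.
We do not reach $q^2$ for arbitrary supports, and that case remains open.

The proof has three steps.
First, we describe the energy seen by one channel against many others with a \emph{bilinear} random sample, which is much shorter than the support.
Second, we cut the lag axis into windows, in each of which a multiband spectrum has low complexity, and reuse the same random offsets in every window.
Third, we average the NNLS error over frequency. This does not increase its measurements, and it lets non-negativity act as a penalty on the number of bands.

\section{A linear system from random multi-coset samples}
Throughout, $L\geq2$, $\ell=\log L$, and $C$ denotes an absolute constant that may change from line to line.

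\subsection{Measurement model}
Index the subbands by $\Z_L$. Put $\chi_k(x)=e^{-2\pi i kx/L}$ and, for $v\in\CC^L$,
\[
f_v(x)=\sum_{k}v_k\chi_k(x),\qquad\text{so that}\qquad \E_x|f_v(x)|^2=\norm{v}_2^2 ,
\]
where $\E_x$ is the average over $\Z_L$.
If $v\geq0$ lists the subband powers, the correlation matrix of the time-aligned channels is~\cite[Section~2]{LDT}
\[
R(v)_{ab}=f_v(c_a-c_b),\qquad 1\leq a,b\leq q .
\]
We take $c_1,\dots,c_q$ independent and uniform in $\Z_L$, with $q\leq L$. An offset drawn twice needs only one physical channel.
The diagonal of $R(v)$ gives the total power. The other entries define the normalized measurement matrix
\[
\Psi v=\frac{1}{\sqrt{q(q-1)}}\bigl(f_v(c_a-c_b)\bigr)_{a\neq b}.
\]
A \emph{band} is an arc of consecutive elements of $\Z_L$.
For $1\leq J\leq s$, let $\M(J,s)$ be the set of vectors in $\CC^L$ supported on a union of at most $J$ bands of total size at most $s$.
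The positions and widths of the bands are arbitrary, as are the entries within them.
In particular, $\M(s,s)$ is the set of all $s$-sparse vectors.

\subsection{A sampling inequality}
We split the channels into two groups and hold the first fixed.
Each channel of the second group then contributes an independent \emph{block} of measurements.
The following lemma, proved in the Appendix, controls sums of such blocks.

\begin{lemma}\label{lem:samp}
Let $u_0,\dots,u_{L-1}$ be measurable maps from a probability space to $\CC^p$.
Let $\Gamma$ be an $L\times L$ matrix with entries in $[0,1]$ and unit diagonal, such that
$|\langle u_k(x),u_l(x)\rangle|^2\leq\Gamma_{kl}$ for all $k,l,x$.
For $z\in\CC^L$ define
\[
\phi_z(x)=\Bigl\lVert\sum_k z_ku_k(x)\Bigr\rVert_2^2,\qquad
\Lambda(z)=\norm{z}_1\Bigl(\sum_{k,l}|z_k||z_l|\,\Gamma_{kl}\Bigr)^{1/2}.
\]
Let $x_1,\dots,x_n$ be independent samples, where $2\leq n\leq L$, and let $1/L\leq\delta\leq1/2$.
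With probability at least $1-L^{-10}$, every $z\in\CC^L$ satisfies
\[
\Bigl|\frac1n\sum_{j=1}^n\phi_z(x_j)-\E\phi_z\Bigr|
\leq\delta\,\E\phi_z+\frac{C\ell^3}{\delta^3n}\,\Lambda(z).
\]
\end{lemma}

For scalar $u_k$ of modulus one we have $\Lambda(z)=\norm{z}_1^2$, and the lemma is a form of the usual RIP bound.
The gain comes from blocks in which the vectors $u_k(x)$ are nearly orthogonal.

\section{Uniform guarantees for random patterns}

\subsection{Restricted isometry}\label{sec:rip}
\begin{theorem}\label{thm:rip}
There is an absolute constant $C_0$ with the following property.
Let $0<\delta\leq1/2$. With probability at least $1-L^{-3}$, for every pair $J\leq s$ such that
\begin{equation}\label{eq:cond}
q\geq C_0\,\delta^{-4}\ell^3\max\{s^{1/2},(Js)^{1/3}\},
\end{equation}
all $v\in\M(J,s)$ satisfy
\[
(1-\delta)\norm{v}_2^2\leq\norm{\Psi v}_2^2\leq(1+\delta)\norm{v}_2^2 .
\]
\end{theorem}

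\begin{proof}
We may assume that \eqref{eq:cond} holds for some pair, so that $L\geq q\geq C_0\delta^{-4}\ell^3$.
We may also assume $s\leq L$, since capping $s$ and $J$ at $L$ does not shrink the class.
Put $p=\lfloor q/2\rfloor$ and $n=q-p$.
Let $a_1,\dots,a_p,b_1,\dots,b_n$ be independent and uniform in $\Z_L$, and set
\[
Q(v)=\frac1{pn}\sum_{i,j}|f_v(a_i+b_j)|^2 .
\]
We first prove that, with probability at least $1-2L^{-8}$,
\begin{equation}\label{eq:bip}
\bigl|Q(v)-\norm{v}_2^2\bigr|\leq\tfrac{\delta}{2}\norm{v}_2^2
\quad\text{for all $(J,s)$ satisfying \eqref{eq:cond} and all }v\in\M(J,s).
\end{equation}

\textbf{Windows.}
For $1\leq w\leq L$ let
\begin{equation}\label{eq:theta}
\theta(x)=\frac1w\sum_{k=0}^{w-1}\chi_k(x),\qquad \kappa=\E_x|\theta(x)|^4 .
\end{equation}
Then $|\theta|\leq1$ and $\E_x|\theta|^2=1/w$.
The Fourier coefficients of $|\theta|^2$ vanish outside $D=\{-(w-1),\dots,w-1\}\subseteq\Z_L$, and they sum to $|\theta(0)|^2=1$.
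By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:kappa}
\frac1{2w}\leq\kappa\leq\frac1w .
\end{equation}

\textbf{The first group.}
Fix $y,d\in\Z_L$. The variables $|\theta(a_i+y)|^2\chi_d(a_i+y)$ are independent and bounded by $1$, with second moment at most $1/w$.
Their mean is zero if $d\notin D$, and has modulus at most $1/w$ in any case.
Put
\[
\gamma=C\bigl(\sqrt{p\ell/w}+\ell\bigr),\qquad \beta=p/w+\gamma .
\]
By Bernstein's inequality and a union bound over $(w,y,d)$, with probability at least $1-L^{-8}$ we have, for all such triples,
\begin{equation}\label{eq:gram}
\Bigl|\sum_{i=1}^p|\theta(a_i+y)|^2\chi_d(a_i+y)\Bigr|\leq
\begin{cases}\beta,& d\in D,\\ \gamma,& d\notin D.\end{cases}
\end{equation}
Fix $a_1,\dots,a_p$ with this property.

\textbf{The second group.}
For a window position $\tau\in\Z_L$ define
\[
u_k(x)=\beta^{-1/2}\bigl(\theta(a_i+x-\tau)\,\chi_k(a_i+x)\bigr)_{i\leq p}\in\CC^p .
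\]
By \eqref{eq:gram}, Lemma~\ref{lem:samp} applies with $\Gamma_{kl}=1$ for $k-l\in D$ and $\Gamma_{kl}=(\gamma/\beta)^2$ otherwise.
Apply it with accuracy $\delta/4$ and samples $b_1,\dots,b_n$, for each of the $L^2$ pairs $(w,\tau)$.
Write $F_{z,\tau}(x)=|\theta(x-\tau)f_z(x)|^2$.
With probability at least $1-L^{-8}$, for all $w$, $\tau$ and $z$,
\begin{equation}\label{eq:window}
\Bigl|\frac1{pn}\sum_{i,j}F_{z,\tau}(a_i+b_j)-\E_xF_{z,\tau}(x)\Bigr|
\leq\frac\delta4\,\E_xF_{z,\tau}(x)+\frac{C\ell^3}{\delta^3pn}\,\beta\Lambda(z).
\end{equation}

\textbf{Averaging over the windows.}
Let $v\in\M(J,s)$ and take $w=\lceil s/J\rceil\leq s$.
Define $z^\tau$ by $f_{z^\tau}(x)=\theta(x-\tau)f_v(x)$.
The support of $z^\tau$ lies in $\operatorname{supp}v+\{0,\dots,w-1\}$, so it has at most $s+J(w-1)\leq2s$ elements.
Any $z$ with at most $2s$ nonzero entries satisfies $\norm{z}_1^2\leq2s\norm{z}_2^2$ and
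\[
\sum_{k,l}|z_k||z_l|\Gamma_{kl}\leq\bigl(2w+2s\gamma^2/\beta^2\bigr)\norm{z}_2^2 .
\]
Using $s/J\leq w\leq s$, we obtain
\[
\beta\Lambda(z^\tau)\leq2\bigl(\beta\sqrt{sw}+\gamma s\bigr)\norm{z^\tau}_2^2
\leq C\bigl(p\sqrt J+\sqrt{p\ell Js}+\ell s\bigr)\norm{z^\tau}_2^2 .
\]
Averaging over $\tau$ gives the identities
\[
\E_\tau\norm{z^\tau}_2^2=\frac{\norm{v}_2^2}{w},\qquad
\E_\tau F_{z^\tau,\tau}(x)=\kappa\,|f_v(x)|^2 .
\]
Put $z=z^\tau$ in \eqref{eq:window}, average over $\tau$, and divide by $\kappa$.
By \eqref{eq:kappa},
\[
\bigl|Q(v)-\norm{v}_2^2\bigr|\leq
\Bigl[\frac\delta4+\frac{C\ell^3}{\delta^3}\Bigl(\frac{\sqrt J}{q}+\frac{\sqrt{\ell Js}}{q^{3/2}}+\frac{\ell s}{q^2}\Bigr)\Bigr]\norm{v}_2^2 .
\]
Let $\rho=\delta^4/(C_0\ell^3)$, so that $\ell\rho\leq1$.
Under \eqref{eq:cond} the three fractions in parentheses are at most $\rho$, $\sqrt\ell\,\rho^{3/2}$ and $\ell\rho^2$, and hence each is at most $\rho$.
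For large $C_0$ this proves \eqref{eq:bip}.

\textbf{All pairs of channels.}
For a set $I$ of $p$ channels, let $Q_I$ be the form $Q$ built from $(c_a)_{a\in I}$ and $(-c_b)_{b\notin I}$.
By symmetry, $\norm{\Psi v}_2^2$ is the average of $Q_I(v)$ over all such $I$.
Each $Q_I$ violates \eqref{eq:bip} with probability at most $2L^{-8}$.
By Markov's inequality, with probability at least $1-2L^{-4}$ the violating sets form a fraction at most $L^{-4}$ of all $I$.
For those sets we use $0\leq Q_I(v)\leq\norm{v}_1^2\leq L\norm{v}_2^2$.
The total relative error is at most $\delta/2+L^{-3}\leq\delta$.
\end{proof}

\subsection{Compressive solutions by non-negative least squares}
Let $\widehat R$ be any estimate of $R(v)$. The NNLS estimate is any
\begin{equation}\label{eq:nnls}
\widehat v\in\arg\min_{\alpha\geq0}\norm{R(\alpha)-\widehat R}_F .
\end{equation}
This program has no tuning parameter and does not refer to bands.
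The standard analysis of NNLS would need the RIP on all $s$-sparse vectors, because the error $\widehat v-v$ may be spread over isolated subbands.
For Fourier measurements we show that the RIP on multiband vectors is enough.

\begin{theorem}\label{thm:nnls}
With probability at least $1-L^{-3}$ the following holds for every pair $J\leq s\leq L$ with
\[
q\geq C\ell^3\max\{s^{1/2},(Js)^{1/3}\}.
\]
For every $v\geq0$, every union $S$ of at most $J$ bands with $|S|\leq s$, and every $\widehat R$,
\[
\norm{\widehat v-v}_1\leq C\sqrt{\frac sJ}\,
\Bigl(\sum_{k\notin S}v_k+\frac{\sqrt{s+q}}{q}\,\norm{\widehat R-R(v)}_F\Bigr).
\]
In particular, NNLS recovers every non-negative $v\in\M(J,s)$ exactly from $R(v)$.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:rip} with $\delta=1/8$, and apply that theorem to $\M(63J,252s)$.
The rest of the proof is deterministic.

\textbf{Cells.}
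Let $w=\lceil s/J\rceil$, so that $wJ\leq2s$.
Partition $\Z_L$ into consecutive arcs, called cells, with lengths in $[w,2w)$.
Let $\norm{x}_{2,1}$ be the sum of the $\ell_2$ norms of $x$ over the cells, and put $J_0=21J$.
A vector supported on $3J_0$ cells belongs to $\M(63J,252s)$.

We claim that for any $x$ and any union $U$ of at most $J_0$ cells,
\begin{equation}\label{eq:block}
\norm{x_U}_1\leq19\sqrt s\,\norm{\Psi x}_2+\frac{\sqrt{2w}}{7}\norm{x_{U^c}}_{2,1}.
\end{equation}
To see this, order the cells outside $U$ by decreasing $\ell_2$ norm of $x$, and collect them into groups $U_1,U_2,\dots$ of $J_0$ cells.
Then $\sum_{j\geq2}\norm{x_{U_j}}_2\leq\norm{x_{U^c}}_{2,1}/\sqrt{J_0}$.
With $V=U\cup U_1$, the RIP gives
\[
\tfrac78\norm{x_V}_2^2
\leq\langle\Psi x_V,\Psi x\rangle-\sum_{j\geq2}\langle\Psi x_V,\Psi x_{U_j}\rangle
\leq\norm{x_V}_2\Bigl(\sqrt{\tfrac98}\,\norm{\Psi x}_2+\frac{\norm{x_{U^c}}_{2,1}}{8\sqrt{J_0}}\Bigr).
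\]
Since $|U|\leq2wJ_0\leq84s$, the Cauchy--Schwarz inequality yields \eqref{eq:block}.

\textbf{Smoothing the error.}
Write
\[
h=\widehat v-v,\qquad \eta=\norm{\Psi h}_2,\qquad \zeta=\sum_kh_k,\qquad \sigma=\sum_{k\notin S}v_k .
\]
Let $S_0$ be the union of the cells that meet $S$. There are at most $s/w+2J\leq3J$ of them.
Let $S_j$ be obtained by adding $j$ neighboring cells on each side of each cell of $S_0$.
Then $S_3$ has at most $J_0$ cells.
Our aim is to bound $M=\norm{h_{S_2^c}}_1$.

Define the moving average $(Kx)_k=\frac1w\sum_{i=0}^{w-1}x_{k-i}$, and put $g=Kh$.
With $\theta$ as in \eqref{eq:theta} we have $f_g=\theta f_h$, so
\[
\norm{\Psi g}_2\leq\eta,\qquad \sum_kg_k=\zeta .
\]
For a coordinate vector $e_k$, the vector $Ke_k$ is supported on the cell of $k$ and the next cell, and $\norm{Ke_k}_{2,1}\leq\sqrt{2/w}$.
Outside $S_3$, the vector $g$ therefore coincides with $Kh_{S_2^c}$, and
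$\norm{g_{S_3^c}}_{2,1}\leq\sqrt{2/w}\,M$.
Applying \eqref{eq:block} to $g$ with $U=S_3$ gives
\begin{equation}\label{eq:g}
\norm{g_{S_1}}_1\leq19\sqrt s\,\eta+\tfrac27M .
\end{equation}

\textbf{Non-negativity.}
Let $\omega_k\in[0,1]$ be the mass of $Ke_k$ outside $S_1$.
Then $\omega_k=0$ on $S_0$ and $\omega_k=1$ outside $S_2$.
Since $\widehat v\geq0$, we have $h_k\geq|h_k|-2v_k$. Hence
\[
\zeta-\sum_{k\in S_1}g_k=\sum_{k\notin S_1}g_k=\sum_k\omega_kh_k\geq M-2\sigma .
\]
Together with \eqref{eq:g}, this gives
\begin{equation}\label{eq:leak}
M\leq\tfrac75\bigl(2\sigma+|\zeta|+19\sqrt s\,\eta\bigr).
\end{equation}
Now apply \eqref{eq:block} to $h$ with $U=S_2$, and use $\norm{\cdot}_{2,1}\leq\norm{\cdot}_1$:
\[
\norm{h}_1\leq19\sqrt s\,\eta+\Bigl(1+\frac{\sqrt{2w}}7\Bigr)M
\leq C\sqrt w\,\bigl(\sigma+|\zeta|+\sqrt s\,\eta\bigr).
\]
Finally, $v$ is feasible in \eqref{eq:nnls}, so
\[
q\zeta^2+q(q-1)\eta^2=\norm{R(h)}_F^2\leq4\norm{\widehat R-R(v)}_F^2 .
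\]
Substituting the resulting bounds on $|\zeta|$ and $\eta$ completes the proof.
\end{proof}

By \eqref{eq:leak}, the error far from the occupied bands is bounded without the factor $\sqrt{s/J}$.
That factor affects only the fine structure in and next to the bands.

\subsection{Patterns with one incoherent half}\label{sec:incoherent}
For arbitrary supports the argument needs no Fourier structure, and only one of the two groups has to be random.

\begin{theorem}\label{thm:kr}
Let $\Phi_0,\dots,\Phi_{L-1}$ be orthonormal functions of modulus one on a probability space, and let $x_1,\dots,x_n$ be independent samples, $n\leq L$.
Let $\alpha_0,\dots,\alpha_{L-1}\in\CC^p$ be fixed unit vectors with $|\langle\alpha_k,\alpha_l\rangle|\leq\mu\leq1$ for $k\neq l$.
If $0<\delta\leq1/2$ and
\[
n\geq C\delta^{-4}\ell^3\bigl(\sqrt s+\mu s\bigr),
\]
then with probability at least $1-L^{-10}$ every $s$-sparse $v$ satisfies
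\[
\Bigl|\frac1n\sum_{j=1}^n\Bigl\lVert\sum_kv_k\Phi_k(x_j)\alpha_k\Bigr\rVert_2^2-\norm{v}_2^2\Bigr|\leq\delta\norm{v}_2^2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:samp} with accuracy $\delta/2$ to $u_k=\Phi_k\alpha_k$, taking $\Gamma_{kl}=\mu^2$ for $k\neq l$.
Orthonormality gives $\E\phi_v=\norm{v}_2^2$. Moreover,
\[
\Lambda(v)\leq\norm{v}_1\bigl(\norm{v}_2^2+\mu^2\norm{v}_1^2\bigr)^{1/2}\leq(\sqrt s+\mu s)\norm{v}_2^2 .\qedhere
\]
\end{proof}

The term $\mu s$ is necessary, even for MC patterns.
Let $C\sqrt{\ell/p}\leq\mu\leq1$ and $r=\lceil\mu p/4\rceil$.
Form the first group from the offsets $0,\dots,r-1$ and $p-r$ further offsets whose nontrivial character sums are at most $\mu p/2$.
A random choice of the latter works, by Hoeffding's inequality.
The vectors $\alpha_k=p^{-1/2}(\chi_k(a_i))_{i\leq p}$ then have coherence at most $\mu$.

Given \emph{any} second group $b_1,\dots,b_n$ and any $s\leq L/(8r)$, put $v_k=\overline{\chi_k(b_1)}/\sqrt s$ for $0\leq k<s$, and $v_k=0$ otherwise.
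For $0\leq i<r$, all terms of $f_v(i+b_1)$ have phase within $\pi/4$ of zero, so $|f_v(i+b_1)|^2\geq s/2$.
Thus $\norm{v}_2=1$ and
\[
Q(v)\geq\frac{rs}{2pn}\geq\frac{\mu s}{8n},
\]
and the RIP fails once $s\geq16n/\mu$.
With $p=n=q/2$ and the coherence $\mu\asymp\sqrt{\ell/q}$ of a random group, this is $s\asymp q^{3/2}/\sqrt\ell$.

\subsection{Tradeoffs}
The matrix $R(v)$ contains at most $q(q-1)+1$ independent real numbers.
Recovering all non-negative spectra on even one known support of size $s$ therefore requires $q(q-1)+1\geq s$, whatever the pattern and the algorithm.
Ignoring logarithms, and taking $s\geq q$, the uniform guarantees for random patterns compare as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Number of bands & Previously sufficient & Theorems~\ref{thm:rip} and~\ref{thm:nnls} & Necessary\\
\hline
$J\leq s^{1/2}$ & $q\gtrsim s$ & $q\gtrsim s^{1/2}$ & $q\gtrsim s^{1/2}$\\
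$s^{1/2}<J<s$ & $q\gtrsim s$ & $q\gtrsim (Js)^{1/3}$ & $q\gtrsim s^{1/2}$\\
$J=s$ & $q\gtrsim s$ & $q\gtrsim s^{2/3}$ & $q\gtrsim s^{1/2}$\\
\hline
\end{tabular}
\end{center}

The second column refers to bounds for general $s$-sparse vectors.
The first row includes the noncompressive case $J=1$, $s=L$, so one pattern and one algorithm cover sparse and nonsparse spectra.
The example in Section~\ref{sec:incoherent} does not show that $2/3$ is the true exponent for fully random patterns.
It shows that a better exponent requires more information about each half of the pattern than its coherence.

\section{Examples}

\subsection{Multiband spectra at increasing resolution}
Suppose the power spectral density is supported on $J$ intervals, counting negative frequencies, that fill a fraction $\nu$ of the Nyquist band.
At resolution $L$ it occupies at most $\nu L+2J$ subbands.
Once $\nu L\geq J^2$, the square-root term in Theorem~\ref{thm:nnls} dominates, and
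\[
q=O\bigl(\sqrt{\nu L}\,\log^3L\bigr)
\]
random channels recover the subband powers of all such processes.
The average sampling rate is then $O(\sqrt{\nu/L}\,\log^3L)$ times the Nyquist rate.
Neither the band edges nor the number of bands is needed at the receiver.

\subsection{Line spectra from finite data}
Let $v\geq0$ be $s$-sparse, with no separation between its lines, and let $q\geq Cs^{2/3}\ell^3$.
Suppose $\widehat R$ is the sample covariance of $N$ independent circular Gaussian snapshots with covariance $R(v)$.
Then $\E\norm{\widehat R-R(v)}_F^2=q^2\norm{v}_1^2/N$.
Theorem~\ref{thm:nnls} with $J=s$ shows that, for one good pattern and all such $v$,
\[
\E\norm{\widehat v-v}_1\leq C\sqrt{\frac{s+q}{N}}\;\norm{v}_1 .
\]
The resolution $L$ enters only through the logarithm in the number of channels.

\subsection{Random antenna arrays}
In the remote sensing model of~\cite{HRS}, $q$ antennas are placed at independent random points $t_1,\dots,t_q$.
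The scattering matrix is
\[
A_{(a,b),k}=\Phi_k(t_a)\Phi_k(t_b),\qquad 1\leq a,b\leq q,
\]
where $\{\Phi_k\}$ and $\{\Phi_k^2\}$ are both orthonormal systems of $L$ functions of modulus one.

\begin{corollary}
If $0<\delta\leq1/2$ and $C\delta^{-4}\ell^3s^{2/3}\leq q\leq L$, then with probability at least $1-L^{-2}$ every $s$-sparse $v$ satisfies
$\bigl|\,q^{-2}\norm{Av}_2^2-\norm{v}_2^2\bigr|\leq\delta\norm{v}_2^2$.
\end{corollary}

\begin{proof}
For a set $I$ of $p=\lfloor q/2\rfloor$ antennas put $\alpha_k=p^{-1/2}(\Phi_k(t_a))_{a\in I}$.
By Hoeffding's inequality these vectors have coherence at most $C\sqrt{\ell/q}$ with probability at least $1-L^{-10}$.
The hypothesis on $q$ allows us to apply Theorem~\ref{thm:kr}, with accuracy $\delta/4$, to the antennas outside $I$.
Averaging over $I$ as at the end of Section~\ref{sec:rip} shows that the mean of $|(Av)_{(a,b)}|^2$ over $a\neq b$ is within $\frac\delta2\norm{v}_2^2$ of $\norm{v}_2^2$.

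For the rows with $a=b$, apply Lemma~\ref{lem:samp} to the scalars $u_k=\Phi_k^2$, with $\Gamma_{kl}=1$ and accuracy $1/2$.
These rows contribute at most $(2/q+C\ell^3s/q^2)\norm{v}_2^2$ to $q^{-2}\norm{Av}_2^2$.
This term, and the factor $1-1/q$ on the other rows, change the relative error by at most $\delta/2$.
\end{proof}

With $m=q^2$ rows, the matrix is thus a restricted isometry of order $m^{3/4}$ up to logarithms, although it depends on only $\sqrt m$ random points.

\section{Conclusion}
The differences of a random MC pattern are dependent, yet they support uniform compressed sensing guarantees far beyond the number of channels.
For spectra with at most $\sqrt s$ bands, $\sqrt s\,\log^3L$ channels suffice for the RIP and for NNLS, which is optimal apart from the logarithms.
For arbitrary supports, $s^{2/3}\log^3L$ channels suffice.
We have not tried to optimize the logarithms or the constants.
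Whether $\sqrt s$ channels, up to logarithms, suffice for every support is the part of the problem in~\cite{HRS} that remains open.

\section{Appendix}
We prove Lemma~\ref{lem:samp}.
Let $\varepsilon=\delta/10$, let $\PP$ be the underlying probability measure, and let $\PP_n$ be the empirical measure of $x_1,\dots,x_n$.

\textbf{A small family of sets.}
Call the functions $\omega u_k$ with $\omega\in\{\pm1,\pm i\}$ \emph{atoms}; there are $4L$ of them.
Fix an odd integer $r$ with $C\ell\leq r\leq C\ell+2$, for a large constant $C$.
For $t\geq1$, a list of $2rt$ atoms is divided into $2r$ consecutive groups of $t$, with averages $\xi_1,\xi_1',\dots,\xi_r,\xi_r'$.
The list defines the function
\[
Z(x)=\operatorname{median}_{j\leq r}\ \operatorname{Re}\langle\xi_j(x),\xi_j'(x)\rangle .
\]
Let $\Theta$ be the set of multiples of $\varepsilon L^{-2}$ in $(0,2]$.
Let $\mathcal E_t$ be the family of sets $\{Z\geq\vartheta\}$, over all such lists and all $\vartheta\in\Theta$.
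Then $\log|\mathcal E_t|\leq Ct\ell^2$.
By Bernstein's inequality and a union bound, with probability at least $1-L^{-10}$,
\begin{equation}\label{eq:sets}
|\PP_n(E)-\PP(E)|\leq\varepsilon\,\PP(E)+\frac{Ct\ell^2}{\varepsilon n}
\qquad\text{for all $t\geq1$ and }E\in\mathcal E_t .
\end{equation}
Fix a sample for which \eqref{eq:sets} holds.

\textbf{A bilinear estimate.}
Let $z\neq0$ and write $\phi=\phi_z$.
Splitting real and imaginary parts by sign, write $z_k=\sum_\omega\omega\,\pi(k,\omega)$ with $\pi\geq0$ and
\[
\pi_k:=\sum_\omega\pi(k,\omega)=|\operatorname{Re}z_k|+|\operatorname{Im}z_k|\leq\sqrt2\,|z_k| .
\]
The inequality to be proved is homogeneous, so we may assume $\sum_k\pi_k=1$. Put
\[
\lambda=\Bigl(\sum_{k,l}\pi_k\pi_l\Gamma_{kl}\Bigr)^{1/2},
\qquad\text{so that}\qquad L^{-1/2}\leq\lambda\leq1,\quad\lambda\leq2\Lambda(z).
\]
Draw all atoms of the list independently from $\pi$.
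Fix $x$. The value of one atom at $x$ has mean $\bar u=\sum_kz_ku_k(x)$, and its second moment matrix $\Sigma$ satisfies
\[
\norm{\Sigma}_F^2=\sum_{k,l}\pi_k\pi_l|\langle u_k(x),u_l(x)\rangle|^2\leq\lambda^2 .
\]
The covariance $\Sigma_0=\Sigma-\bar u\bar u^*$ obeys $0\preceq\Sigma_0\preceq\Sigma$.
Hence $\norm{\Sigma_0}_F\leq\lambda$ and $\phi(x)=\norm{\bar u}_2^2\leq\lambda$.
For each $j$,
\[
\langle\xi_j,\xi_j'\rangle-\phi(x)
=\langle\xi_j-\bar u,\bar u\rangle+\langle\bar u,\xi_j'-\bar u\rangle+\langle\xi_j-\bar u,\xi_j'-\bar u\rangle ,
\]
and the three terms on the right are uncorrelated. Therefore
\begin{equation}\label{eq:var}
\E\bigl|\langle\xi_j,\xi_j'\rangle-\phi(x)\bigr|^2
=\frac{2\,\bar u^*\Sigma_0\bar u}{t}+\frac{\norm{\Sigma_0}_F^2}{t^2}
\leq\frac{2\lambda\phi(x)}{t}+\frac{\lambda^2}{t^2}.
\end{equation}

\textbf{One level.}
Let $y\in[\lambda/n,\lambda]$. Since $y\geq L^{-2}$, there is $\vartheta\in\Theta$ with $y\leq\vartheta\leq(1+\varepsilon)y$.
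Take
\[
t=\bigl\lceil100\lambda/(\varepsilon^2\vartheta)\bigr\rceil\leq C\lambda/(\varepsilon^2y).
\]
By \eqref{eq:var} and Chebyshev's inequality, each $\operatorname{Re}\langle\xi_j,\xi_j'\rangle$ is within $\varepsilon\max\{\phi(x),\vartheta\}$ of $\phi(x)$ with probability at least $0.97$.
The median therefore satisfies
\begin{equation}\label{eq:median}
|Z(x)-\phi(x)|\leq\varepsilon\max\{\phi(x),\vartheta\}
\end{equation}
with probability at least $1-1/L\geq1-1/n$.
By Fubini's theorem, there is a list for which \eqref{eq:median} fails only on a set of $(\PP+\PP_n)$-measure at most $2/n$.
Outside that set, the member $E=\{Z\geq\vartheta\}$ of $\mathcal E_t$ satisfies
\[
\{\phi\geq(1+3\varepsilon)y\}\subseteq E\subseteq\{\phi\geq(1-\varepsilon)y\}.
\]
With $\Delta(y)=C\lambda\ell^2/(\varepsilon^3ny)$, inequality \eqref{eq:sets} now gives
\begin{align*}
\PP_n\{\phi\geq(1+3\varepsilon)y\}&\leq(1+\varepsilon)\,\PP\{\phi\geq(1-\varepsilon)y\}+\Delta(y),\\
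(1-\varepsilon)\,\PP\{\phi\geq(1+3\varepsilon)y\}&\leq\PP_n\{\phi\geq(1-\varepsilon)y\}+\Delta(y).
\end{align*}

\textbf{All levels.}
The left-hand sides vanish for $y>\lambda$, because $\phi\leq\lambda$, and they are at most $1$ for $y<\lambda/n$.
Also $\int_{\lambda/n}^{\lambda}\Delta(y)\,dy\leq C\lambda\ell^3/(\varepsilon^3n)$.
Integrating both inequalities over $y>0$ yields
\[
\frac{(1-\varepsilon)^2}{1+3\varepsilon}\,\E\phi-\frac{C\lambda\ell^3}{\varepsilon^3n}
\;\leq\;\frac1n\sum_{j=1}^n\phi(x_j)\;\leq\;
\frac{(1+\varepsilon)(1+3\varepsilon)}{1-\varepsilon}\,\E\phi+\frac{C\lambda\ell^3}{\varepsilon^3n}.
\]
Both coefficients of $\E\phi$ are within $\delta$ of $1$, and $\lambda\leq2\Lambda(z)$. This proves the lemma. \qed

\end{document}
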